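# Existence of solutions for $f'$-quasimonotone generalized mixed variational inequalities in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen solved the generalized mixed variational inequality with a set-valued operator $F$ and a convex lower semicontinuous term $f$, assuming that $F$ is $f$-quasimonotone. We show that the increment $f(y)-f(x)$ in this assumption can be replaced by the directional derivative $f'(x;y-x)$, so that the curvature of $f$ may compensate for a lack of monotonicity of $F$. Existence is proved in reflexive Banach spaces under a sign-continuity condition along segments and a boundedness condition on $f$, together with coercivity when the constraint set is unbounded. All these hypotheses follow from those of Wang and Chen, and the extension is strict. Neither continuity nor subdifferentiability of $f$ is required. An example shows that monotonicity of $F+\partial f$ would not suffice.

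**Keywords:** Generalized mixed variational inequality, directional derivative, quasimonotonicity, sign-continuity, existence.

**2020 MSC:** 49J40, 47J20, 47H05.

## 1. Introduction

In what follows, $B$ is a real reflexive Banach space with dual $B^*$, and $\rightharpoonup$ denotes weak convergence. We are given a nonempty closed convex set $K\subset B$, a proper convex lower semicontinuous function $f:K\to\mathbb R\cup\{+\infty\}$ and a mapping $F:K\to2^{B^*}$. We set $f=+\infty$ outside $K$ and write $D=\{x:f(x)<+\infty\}$. The generalized mixed variational inequality (GMVI) asks for $x\in D$ and $u\in F(x)$ with

$$\langle u,y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in K.\tag{1.1}$$

For $F=0$ this is the minimization of $f$. For $f=0$ on $K$ it is the generalized variational inequality, whose single-valued case goes back to Hartman and Stampacchia [8].

Aussel and Hadjisavvas [1] settled the case $f=0$ for quasimonotone operators, using only the upper sign-continuity of [7]. Their method was carried over to equilibrium bifunctions by Bianchi and Pini [2], and refined by Castellani and Giuli [4] and by Cotrina and García [5]. For problems with a convex term, Zhong and Huang [15] used $f$-pseudomonotonicity, and Tang and Huang [12] used a stable form of $f$-quasimonotonicity. Wang and Chen [13] proved that (1.1) is solvable if $F$ is $f$-quasimonotone and has sign-continuous local selections, provided that $K$ is bounded or a coercivity condition holds.

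The monotonicity assumption of [13] concerns the left-hand side of (1.1). The solutions, however, depend only on the smaller quantity

$$\Delta(x,u;y-x)=\langle u,y-x\rangle+f'(x;y-x).\tag{1.2}$$

Quasimonotonicity of (1.2) is a weaker requirement, and it is unaffected when a smooth term is moved from $f$ to $F$. Generalized monotonicity of directional derivatives was studied by Komlósi [10]. The idea of placing the hypothesis on a sum also appears in Kobayashi's theorem [9] on continuous perturbations of $m$-dissipative operators.

It is therefore natural to ask whether quasimonotonicity of (1.2) gives existence when $F$ is controlled only along segments. If $F$ is hemicontinuous and $f|_K$ extends to a continuous convex function on $B$, one can add the subdifferential of the extension to $F$ and apply [1]. For general $f$, the set $\partial f(x)$ may be empty on a dense subset of $K$, and the sets $\{y:\Delta(x,u;y-x)\le0\}$ need not be closed. The intersection arguments for quasimonotone problems in [1, 2, 4, 13] rely on closedness of such sets. Proposition 5.3 of [5] asks instead for a real-valued lower semicontinuous regularization with the upper sign property. For (1.2), that regularization can be identically $-\infty$ in $y$.

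We answer the question for an arbitrary proper convex lower semicontinuous $f$, under the sign-continuity and boundedness conditions of Definition 2.2 and, for unbounded $K$, a coercivity condition. Theorems 3.6 and 3.8 below contain Theorems 3.2, 3.6 and 3.7 of [13]. The gain concerns the mixed problem, since for $f=0$ our monotonicity assumption is that of [1]. The main step is Lemma 3.3. It replaces closedness by the construction of one segment on which the Minty inequality holds at all interior points but at most one.

Section 2 gives the hypotheses and compares them with those of [13]. Section 3 contains the existence theorems and the examples.

## 2. Preliminaries

For $x\in D$, $d\in B$ and $u\in B^*$, put

$$f'(x;d)=\inf_{t>0}\frac{f(x+td)-f(x)}t,\qquad \Delta(x,u;d)=\langle u,d\rangle+f'(x;d).$$

On the cone $\mathbb R_+(D-x)$, the function $f'(x;\cdot)$ is positively homogeneous and subadditive, with values in $[-\infty,+\infty)$. For $x,y\in D$ we have

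$$\Delta(x,u;y-x)\le\langle u,y-x\rangle+f(y)-f(x).\tag{2.1}$$

We write $x_t=x+t(y-x)$. The function $h(t)=f(x_t)$ is convex and continuous on $[0,1]$. Its right derivative $h'_+(t)=f'(x_t;y-x)$ is finite on $(0,1)$ and tends to $h'_+(0)$ as $t\downarrow0$.

Let $C\subset D$ be convex. A pair $(x,u)$ with $x\in C$ and $u\in F(x)$ *solves the problem on $C$* if the inequality in (1.1) holds for all $y\in C$. This is equivalent to $\Delta(x,u;y-x)\ge0$ for all $y\in C$.

**Definition 2.1** (see [13]). The mapping $F$ is called

(i) *$f$-quasimonotone* if, for $x,y\in D$, $u\in F(x)$ and $v\in F(y)$,
$$\langle u,y-x\rangle+f(y)-f(x)>0\ \Rightarrow\ \langle v,y-x\rangle+f(y)-f(x)\ge0;$$

(ii) *upper hemicontinuous on $D$* if it is upper semicontinuous on each segment of $D$, where $B^*$ has the $w^*$-topology;

(iii) *$f$-upper sign-continuous* if, for $x,y\in D$,
$$\Big[\inf_{v\in F(x_t)}\langle v,x_t-x\rangle+f(x_t)-f(x)\ge0\ \ \forall t\in(0,1)\Big]\ \Rightarrow\ \sup_{u\in F(x)}\langle u,y-x\rangle+f(y)-f(x)\ge0.$$

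The existence theorems of [13] assume the following.

(H) $F$ is $f$-quasimonotone. Each $x\in K$ has a convex neighborhood $V_x$ and an $f$-upper sign-continuous mapping $S_x\subset F$ on $V_x\cap K$ with nonempty $w^*$-compact convex values.

To state our hypotheses, define for $x,y\in D$

$$I(x,y)=\{t\in(0,1):\Delta(x_t,v;y-x)<0\text{ for some }v\in F(x_t)\}.$$

By homogeneity, $sI(x,x_s)\subset I(x,y)$ for $0<s<1$.

**Definition 2.2.**

(i) $F$ is *$f'$-quasimonotone* if, for $x,y\in D$, $u\in F(x)$ and $v\in F(y)$,
$$\Delta(x,u;y-x)>0\ \Rightarrow\ \Delta(y,v;x-y)\le0.$$

(ii) $F$ is *$f'$-sign-continuous* if each $x\in D$ admits a nonempty $w^*$-compact convex set $S(x)\subset F(x)$ with the following property. Put
$$\sigma_x(d)=\max_{u\in S(x)}\langle u,d\rangle,\qquad g_x(y)=\sigma_x(y-x)+f(y)-f(x).$$
Whenever $g_x(y)<0$, there is a nonempty open interval $J\subset(0,1)$ such that either

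- (a) $J\subset I(x,y)$, or
- (b) $J\cap I(x,y)\neq\emptyset$ and $t\mapsto f(x_t)$ is affine on $J$.

(iii) *Condition* (G) holds if, for some $y_0\in D$, the function $f$ is bounded above on every bounded subset of
$$L(y_0)=\{x\in D:\Delta(x,u;y_0-x)>0\text{ for some }u\in F(x)\}.$$

**Remark 2.3.** For $f=0$, condition (ii) says only that $g_x(y)<0$ implies $I(x,y)\ne\emptyset$, which is an upper sign-continuity condition as in [7]. Condition (G) holds if $f$ is bounded above on bounded subsets of $D$. By (2.1), it also holds if $F$ is bounded on bounded subsets of $D$.

**Proposition 2.4.**

(i) *If* (H) *holds, then $F$ is $f'$-quasimonotone and $f'$-sign-continuous, and* (G) *holds.*

(ii) *If $F$ is upper hemicontinuous on $D$ with nonempty $w^*$-compact convex values, then $F$ is $f'$-sign-continuous.*

*Proof.* (i) Let $\Delta(x,u;y-x)>0$ and $v\in F(y)$. By (2.1) and $f$-quasimonotonicity,
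$$\Delta(y,v;x-y)\le\langle v,x-y\rangle+f(x)-f(y)\le0.$$
This proves $f'$-quasimonotonicity. With $y=y_0$ and $v$ fixed, the second inequality proves (G).

Take $S(x)=S_x(x)$. Suppose that $g_x(y)<0$, and put $d=y-x$ and $h(t)=f(x_t)$. For small $s>0$ we have $x_s\in V_x$ and $g_x(x_s)\le sg_x(y)<0$. By sign-continuity of $S_x$, there are arbitrarily small $t>0$ and elements $v\in F(x_t)$ with
$$t\langle v,d\rangle+h(t)-h(0)<0.\tag{2.2}$$
If $h$ is affine on some interval $(0,s)$, choose $t<s$. Then (2.2) reads $t\Delta(x_t,v;d)<0$, so (b) holds.

Otherwise, fix one pair $(t,v)$ satisfying (2.2). For all small $\tau>0$, the function $h$ is not affine on $[\tau,t]$, and $\langle v,x_\tau-x_t\rangle+h(\tau)-h(t)>0$. For any $w$ in the nonempty set $F(x_\tau)$, $f$-quasimonotonicity gives
$$\langle w,d\rangle\le-\frac{h(t)-h(\tau)}{t-\tau}<-h'_+(\tau).$$
Thus $\tau\in I(x,y)$, and (a) holds.

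(ii) Take $S(x)=F(x)$. If $g_x(y)<0$, choose $\alpha$ with $\sigma_x(d)<\alpha<f(x)-f(y)$, where $d$ and $h$ are as above. For all small $t>0$, upper hemicontinuity gives $\langle v,d\rangle<\alpha$ on $F(x_t)$. Also $h'_+(t)<-\alpha$ for small $t$, because $h'_+(0)\le f(y)-f(x)$. Hence (a) holds. □

We use two classical results.

**Lemma 2.5** ([11]). *Let $X$ be a nonempty convex set and $Y$ a nonempty compact convex set in Hausdorff topological vector spaces. Let $\psi:X\times Y\to\mathbb R$ be convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. Then $\inf_X\max_Y\psi=\max_Y\inf_X\psi$.*

**Lemma 2.6** ([8]). *If $P\subset\mathbb R^m$ is nonempty, compact and convex and $T:P\to\mathbb R^m$ is continuous, then some $\bar p\in P$ satisfies $\langle T(\bar p),y-\bar p\rangle\ge0$ for all $y\in P$.*

## 3. Main results

Up to and including Proposition 3.4, $C\subset D$ is a nonempty bounded closed convex set on which $f$ is bounded above. The set $C$ is weakly compact and $f$ is weakly lower semicontinuous. After adding a constant to $f$, we may therefore assume that $0\le f\le M$ on $C$.

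A *cut* is a pair $(z,\ell)$, where $z\in C$ and $\ell$ is a real affine function on the affine hull of $C$, such that

- $\ell$ is bounded on $C$ and $\ell(z)=0$;
- for some $u\in F(z)$, we have $\ell(y)\le\Delta(z,u;y-z)$ for all $y\in C$.

The function $\ell$ need not be continuous. We first produce cuts. As in Brøndsted and Rockafellar [3], the necessary bound on slopes comes from an extremal choice of a point.

**Lemma 3.1.** *Let $F$ be $f'$-sign-continuous, and let $p\in C$ satisfy $\inf_Cg_p<0$. For every $\varepsilon>0$ there is a cut $(z,\ell)$ with $\|z-p\|<\varepsilon$ and $\ell(p)>0$.*

*Proof. Step 1: choice of a direction.* Enumerate the rationals of $(0,1)$ as $(t_k)$. Choose $a_k>0$ with $\sum a_k<\infty$ and $\sum a_kt_k=1$. For $y\in C$, define
$$T_k(y)=f(p+t_k(y-p))-f(p),\qquad \Phi(y)=\sigma_p(y-p)+\sum_ka_kT_k(y).$$
The series converges uniformly, so $\Phi$ is weakly lower semicontinuous and has a minimizer $q\in C$. Convexity gives
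$$\sigma_p(y-p)+f'(p;y-p)\le\Phi(y)\le g_p(y).$$
With $d=q-p$, it follows that
$$\sigma_p(d)+f'(p;d)<0.\tag{3.1}$$

Write $p_t=p+td$. For $y\in C$ and $0<s<1$, put $q_s=q+s(y-q)$. Then $T_j(q_s)-T_j(q)\le sM$ for every $j$, and $\sigma_p(q_s-p)-\sigma_p(q-p)\le s\sigma_p(y-q)$. Hence there is a constant $\Lambda$, independent of $y$, $s$ and $k$, such that
$$0\le\Phi(q_s)-\Phi(q)\le s\Lambda+a_k\big[f(p_{t_k}+st_k(y-q))-f(p_{t_k})\big].$$
Dividing by $s$ and letting $s\downarrow0$, we obtain
$$f'(p_{t_k};y-q)\ge-\frac{\Lambda}{a_kt_k}\quad\text{for all }y\in C\text{ and all }k.\tag{3.2}$$

*Step 2: choice of $z$.* By (3.1), there is $s\in(0,1)$ with $s\|d\|<\varepsilon$ and $g_p(p_s)<0$. Apply Definition 2.2(ii) to $(p,p_s)$ and rescale. This gives an interval $J\subset(0,s)$ satisfying (a) or (b) for the pair $(p,q)$.

In case (a), choose $\tau=t_k\in J$. In case (b), choose $\tau\in J\cap I(p,q)$, and then $b,t_k\in J$ with $b<t_k<\tau$. Write $t_k=(1-\theta)\tau+\theta b$. Since $f$ is convex and $f(p_t)$ is affine on $J$, we have for $e=y-q$ and small $\lambda>0$
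$$f(p_{t_k}+(1-\theta)\lambda e)-f(p_{t_k})\le(1-\theta)\big[f(p_\tau+\lambda e)-f(p_\tau)\big].$$
Thus $f'(p_\tau;e)\ge f'(p_{t_k};e)$.

In both cases, put $z=p_\tau$. Then $\|z-p\|<\varepsilon$, and some $u\in F(z)$ satisfies $\Delta(z,u;d)<0$. By (3.2), $f'(z;y-q)$ is bounded below for $y\in C$. Moreover,
$$f'(z;y-q)\le f'(z;y-z)+(1-\tau)f'(z;-d),$$
and the last term is finite. So there is $N\ge0$ with
$$f'(z;y-z)\ge-N\quad\text{for all }y\in C.\tag{3.3}$$

*Step 3: choice of $\ell$.* Let $Q=\mathbb R_+(C-z)$ and $E=Q-Q$. For $e\in E$, put
$$\pi(e)=\inf\big\{f'(z;e+\lambda(y-z))+\lambda N:\ \lambda\ge0,\ y\in C,\ e+\lambda(y-z)\in Q\big\}.$$
Then $\pi<+\infty$, and $\pi$ is positively homogeneous and subadditive. By (3.3), $\pi(0)=0$. Hence $\pi(e)+\pi(-e)\ge0$, so $\pi$ is real-valued.

The Hahn–Banach theorem gives a linear functional $\eta\le\pi$ on $E$. Taking $\lambda=0$ shows that $\eta\le f'(z;\cdot)$ on $Q$. Taking $\lambda=1$ shows that $\eta(z-y)\le N$ for $y\in C$. Therefore $-N\le\eta(y-z)\le M$ on $C$, and
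$$\ell(y)=\langle u,y-z\rangle+\eta(y-z)$$
defines a cut $(z,\ell)$. Since $d\in Q$,
$$\ell(p)=-\tau\big(\langle u,d\rangle+\eta(d)\big)\ge-\tau\Delta(z,u;d)>0.\qquad\square$$

The next lemma adapts the partition of unity argument associated with Debrunner and Flor [6]. Its hypothesis plays the role that the absence of local Minty solutions plays in [1].

**Lemma 3.2.** *Let $F$ be $f'$-sign-continuous, and suppose that $\inf_Cg_p<0$ for every $p\in C$. Then some $x\in C$ has the following property.*

(P) *For every $y\in C$ and every weak neighborhood $W$ of $x$, there is a cut $(z,\ell)$ with $z\in W$ and $\ell(y)>0$.*

*Proof.* Let $Z(y)$ be the weak closure of the set of all $z$ for which some cut $(z,\ell)$ satisfies $\ell(y)>0$. We need $\bigcap_{y\in C}Z(y)\ne\emptyset$. By weak compactness, it suffices to prove $\bigcap_{y\in P}Z(y)\neq\emptyset$ when $P$ is the convex hull of finitely many points of $C$.

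Fix $\varepsilon>0$. Affine functions are continuous on $P$. By Lemma 3.1 and compactness, there are finitely many cuts $(z_i,\ell_i)$ such that the relatively open sets
$$U_i=\{p\in P:\|p-z_i\|<\varepsilon,\ \ell_i(p)>0\}$$
cover $P$. Let $(\rho_i)$ be a continuous partition of unity subordinate to this cover. Apply Lemma 2.6 in the affine hull of $P$, with $T(p)$ the linear part of $\sum_i\rho_i(p)\ell_i$. We obtain $p_\varepsilon\in P$ with
$$\sum_i\rho_i(p_\varepsilon)\ell_i(y)\ge\sum_i\rho_i(p_\varepsilon)\ell_i(p_\varepsilon)>0\quad\text{for all }y\in P.$$
For each $y\in P$, some index $i$ therefore has $p_\varepsilon\in U_i$ and $\ell_i(y)>0$. Hence $\operatorname{dist}(p_\varepsilon,Z(y))<\varepsilon$. Any cluster point of $p_\varepsilon$ as $\varepsilon\downarrow0$ lies in $Z(y)$ for all $y\in P$. □

If the cuts were continuous and $F$ were $f'$-quasimonotone, (P) would quickly lead to a contradiction. To deal with discontinuous cuts, we use a gliding hump construction. We add to a given direction a small multiple of each base point $z_n$. The derivative of $f$ towards $z_n$ can then be bounded below by a backward difference quotient.

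**Lemma 3.3.** *Let $F$ be $f'$-quasimonotone, and let $x\in C$ have property* (P). *For every $a\in C$ and $\varepsilon\in(0,\frac12)$ there are $q\in C$ and $\delta\in(0,\varepsilon]$ such that, for*
$$y=\tfrac12a+\delta q+(\tfrac12-\delta)x,$$
*the set $I(x,y)$ has at most one element.*

*Proof.* After a translation, we may assume that $x=0$. Let $(c_n)$ be a sequence in $(0,1)$ in which every rational of $(0,1)$ occurs infinitely often.

*Step 1: construction of $y$.* Start with $y_0=a/2$, $\omega_1=\varepsilon/2$ and $\Gamma_0=\emptyset$. At stage $n\ge1$, make the following choices in order.

1. Choose a finite subset $\Gamma_n\supset\Gamma_{n-1}$ of the unit ball of $B^*$ such that $\max_{\gamma\in\Gamma_n}|\langle\gamma,e\rangle|\ge\|e\|/2$ on the span of $z_1,\dots,z_{n-1}$.

2. Choose a convex symmetric weak neighborhood $W_n$ of $0$ such that $|\langle\gamma,w\rangle|\le1/n$ for $\gamma\in\Gamma_n$ and $w\in W_n$, and
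$$f(\tau y_{n-1}+w)\ge f(\tau y_{n-1})-\omega_n/n\quad\text{for all }\tau\in[0,1],\ w\in W_n.\tag{3.4}$$
This is possible because $f$ is weakly lower semicontinuous on $B$ and its restriction to the compact segment $[0,y_{n-1}]$ is continuous.

3. By (P), choose a cut $(z_n,\ell_n)$ with $z_n\in W_n$ and $m_n:=\ell_n(c_ny_{n-1})>0$. Put $y_n=y_{n-1}+\omega_nz_n$.

4. Choose $\omega_{n+1}>0$ so small that
$$\omega_{n+1}\le\frac{\omega_n}{2n},\qquad4\omega_{n+1}C\subset W_n,\qquad8\omega_{n+1}\sup_C|\ell_n|<m_n.\tag{3.5}$$

We have $\sum\omega_n\le\varepsilon$ and $0\in C$. Hence every $y_n$ lies in $C$, and $y_n$ converges in norm to some $y\in C$. Put $\delta_n=\sum_{k>n}\omega_k$. Since $C$ is closed and convex,
$$y=y_n+\delta_nq_n,\qquad q_n\in C,\qquad\delta_n\le2\omega_{n+1}\qquad(n\ge0).\tag{3.6}$$
The case $n=0$ shows that $y$ has the required form. By (3.5), $\delta_n/\omega_n\to0$.

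*Step 2: $z_n\rightharpoonup0$.* This is the device in Whitley's proof [14] of the Eberlein–Šmulian theorem. A weak cluster point $\bar z$ of $(z_n)$ is annihilated by $\Gamma=\bigcup\Gamma_n$. It also lies in the closed span of the $z_n$, on which $\sup_{\gamma\in\Gamma}|\langle\gamma,\cdot\rangle|\ge\|\cdot\|/2$. Hence $\bar z=0$, and the claim follows from weak compactness of $C$.

*Step 3: for every $t\in(0,1)$,*
$$\liminf_{n\to\infty}f'(ty;z_n-ty)\ge-tf'(ty;y).\tag{3.7}$$
Put $h(\tau)=f(\tau y)$ and $h_n(\tau)=f(\tau y_n)$. By (3.5) and (3.6),
$$y-y_{n-1}=\omega_nz_n+\delta_nq_n\in\tfrac12W_n+\tfrac12W_n=W_n.$$
So (3.4) yields
$$h_{n-1}(\tau)\le h(\tau)+\omega_n/n\quad\text{for all }\tau\in[0,1].\tag{3.8}$$
Together with lower semicontinuity of $f$, this shows that $h_n\to h$ pointwise.

Fix $r\in(t,1)$. For large $n$, define
$$s_n=t\omega_n,\qquad\theta_n=\frac{t\delta_n}{1-s_n},\qquad r_n=\frac t{1-s_n-t\delta_n}\in(t,r),$$
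and $b_n=(1-\theta_n)r_ny_{n-1}+\theta_nq_n\in C$. Substitution gives
$$ty=(1-s_n)b_n+s_nz_n.$$
Let $\kappa_n=(h_{n-1}(r)-h_{n-1}(t))/(r-t)$. By convexity, the bounds $0\le f\le M$ and (3.8),
$$f(b_n)\le h_{n-1}(r_n)+\theta_nM\le h(t)+\frac{\omega_n}n+(r_n-t)\kappa_n+\theta_nM.$$
Convexity of $f$ on $[b_n,z_n]$ now gives
$$f'(ty;z_n-ty)\ge\frac{1-s_n}{s_n}\big(f(ty)-f(b_n)\big)\ge-\frac{1-s_n}{s_n}\Big(\frac{\omega_n}n+(r_n-t)\kappa_n+\theta_nM\Big).$$
As $n\to\infty$,
$$\frac{\omega_n}{ns_n}\to0,\qquad\frac{\theta_n}{s_n}\to0,\qquad\frac{r_n-t}{s_n}=r_n\Big(1+\frac{\delta_n}{\omega_n}\Big)\to t,\qquad\kappa_n\to\frac{h(r)-h(t)}{r-t}.$$
The lower limit in (3.7) is thus at least $-t(h(r)-h(t))/(r-t)$. Letting $r\downarrow t$ proves (3.7).

*Step 4: if $\ell_n(ty)>0$ for infinitely many $n$, then $t\notin I(0,y)$.* For each such $n$, some $u_n\in F(z_n)$ satisfies $\Delta(z_n,u_n;ty-z_n)>0$. Let $v\in F(ty)$. By $f'$-quasimonotonicity,
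$$\langle v,z_n-ty\rangle+f'(ty;z_n-ty)\le0.$$
Passing to the limit along these $n$, Steps 2 and 3 give $-t\Delta(ty,v;y)\le0$, as required.

*Step 5: conclusion.* Let $0<t'<t''<1$, and choose a rational $c\in(t',t'')$. For infinitely many $n$ we have $c_n=c$ and
$$\frac{t'}{1-t'\omega_n}<c<\frac{t''}{1-t''\omega_n}.$$
The affine function $\tau\mapsto\ell_n(\tau y_{n-1})$ equals $m_n$ at $c$. It is therefore at least $m_n$ at $t/(1-t\omega_n)$ for some $t\in\{t',t''\}$. Since $\ell_n(z_n)=0$, this $t$ satisfies
$$\ell_n(ty_n)=(1-t\omega_n)\,\ell_n\Big(\frac t{1-t\omega_n}\,y_{n-1}\Big)\ge\frac{m_n}2.$$
By (3.5) and (3.6),
$$|\ell_n(ty)-\ell_n(ty_n)|=t\delta_n|\ell_n(q_n)-\ell_n(0)|\le4\omega_{n+1}\sup_C|\ell_n|<\frac{m_n}2.$$
Hence $\ell_n(ty)>0$. One of $t'$ and $t''$ occurs in this way infinitely often, and by Step 4 it is not in $I(0,y)$. □

**Proposition 3.4.** *If $F$ is $f'$-quasimonotone and $f'$-sign-continuous, then the problem on $C$ has a solution.*

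*Proof.* Suppose that it has none. For each $p\in C$, Lemma 2.5 gives
$$\inf_Cg_p=\max_{u\in S(p)}\ \inf_{y\in C}\big[\langle u,y-p\rangle+f(y)-f(p)\big]<0.$$
Take $x$ from Lemma 3.2 and $a\in C$ with $g_x(a)<0$. The function $g_x$ is convex and bounded above on $C$, and $g_x(x)=0$. For small $\varepsilon$, the point $y$ of Lemma 3.3 therefore satisfies
$$g_x(y)\le\tfrac12g_x(a)+\varepsilon\sup_Cg_x<0.$$
By $f'$-sign-continuity, there is $t\in I(x,y)$. Since $g_x(x_t)\le tg_x(y)<0$, there is also $s\in I(x,x_t)$. Then $t$ and $st$ are distinct elements of $I(x,y)$, contrary to Lemma 3.3. □

The passage to larger sets uses a standard argument; compare [5, Proposition 5.2].

**Lemma 3.5.** *Let $\rho:D\to\mathbb R$ be convex, and let $(x,u)$ solve the problem on $\{y\in D:\rho(y)\le c\}$. If some $a\in D$ satisfies $\rho(a)<c$ and $\Delta(x,u;a-x)\le0$, then $(x,u)$ solves GMVI* (1.1).

*Proof.* Let $y\in D$. For small $s>0$, the point $w=(1-s)a+sy$ satisfies $\rho(w)\le c$. Hence
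$$0\le\Delta(x,u;w-x)\le(1-s)\Delta(x,u;a-x)+s\Delta(x,u;y-x)\le s\Delta(x,u;y-x).$$
Now use (2.1). For $y\in K\setminus D$, inequality (1.1) is trivial. □

**Theorem 3.6.** *Let $K$ be a nonempty bounded closed convex subset of $B$, and let $f$ be proper, convex and lower semicontinuous. If $F$ is $f'$-quasimonotone and $f'$-sign-continuous and* (G) *holds, then GMVI* (1.1) *has a solution.*

*Proof.* Take $y_0$ from (G), and choose $c$ with $f<c$ on $L(y_0)\cup\{y_0\}$. Proposition 3.4 gives a solution $(x,u)$ on $C=\{y\in K:f(y)\le c\}$. If $f(x)<c$, apply Lemma 3.5 with $\rho=f$ and $a=x$. Otherwise $x\notin L(y_0)$, and the lemma applies with $a=y_0$. □

For unbounded $K$ we use a coercivity condition of the type found in [1, 2, 13], written in terms of $\Delta$.

(C) There are $\hat x\in B$ and arbitrarily large $r>0$ with the following property. For every $x\in D$ with $\|x-\hat x\|=r$ and every $u\in F(x)$, some $\bar x\in D$ satisfies $\|\bar x-\hat x\|<r$ and $\Delta(x,u;\bar x-x)\le0$.

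**Remark 3.7.** Each of the conditions (C₁)–(C₅) of [13] implies (C). By [13, Remark 3.5], it is enough to consider the first two. Both concern a given $\hat x$ and arbitrary sequences $x_n\in K$, $u_n\in F(x_n)$ with $\|x_n\|\to\infty$. They require an index $N$ and a point $\bar x\in K$ with
$$\|\bar x-\hat x\|\le\|x_N-\hat x\|,\qquad\langle u_N,\bar x-x_N\rangle+f(\bar x)-f(x_N)\le0.$$
The second inequality is strict in (C₁), and the first is strict in (C₂).

Fix $a\in D$, and suppose that (C) fails. For all large integers $n>\|a-\hat x\|$, there are then $x_n\in D$ and $u_n\in F(x_n)$ with $\|x_n-\hat x\|=n$ and
$$\Delta(x_n,u_n;w-x_n)>0\quad\text{for all }w\in D\text{ with }\|w-\hat x\|<n.$$
By (2.1), this contradicts (C₂) on taking $w=\bar x$. It contradicts (C₁) on taking $w=(1-s)\bar x+sa$ with $s>0$ small.

**Theorem 3.8.** *Let $K$ be a nonempty closed convex subset of $B$, and let $f$ be proper, convex and lower semicontinuous. If $F$ is $f'$-quasimonotone and $f'$-sign-continuous, and* (G) *and* (C) *hold, then GMVI* (1.1) *has a solution.*

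*Proof.* Take $y_0$ from (G) and $r>\|y_0-\hat x\|$ from (C). The hypotheses of Theorem 3.6 pass to the restrictions of $F$ and $f$ to $K_r=\{x\in K:\|x-\hat x\|\le r\}$. So some $(x,u)$ solves the problem on $D\cap K_r$. Apply Lemma 3.5 with $\rho=\|\cdot-\hat x\|$ and $c=r$. If $\rho(x)<r$, take $a=x$. Otherwise take the point $a=\bar x$ given by (C). □

Remark 2.3 and Proposition 2.4(ii) give the following special case.

**Corollary 3.9.** *Let $F$ be $f'$-quasimonotone and upper hemicontinuous on $D$, with nonempty $w^*$-compact convex values. Suppose that $f$ or $F$ is bounded on bounded subsets of $D$. If $K$ is bounded or* (C) *holds, then GMVI* (1.1) *has a solution.*

**Remark 3.10.** By Proposition 2.4(i), Theorem 3.6 contains [13, Theorem 3.2]. In view of Remark 3.7, Theorem 3.8 contains Theorems 3.6 and 3.7 and Corollary 3.8 of [13]. The next example shows that the extension is strict.

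**Example 3.11.** Let $B=L^2(0,1)$ and $K=\{x:0\le x\le1\text{ a.e.}\}$, and let $f(x)=\int_0^1x\log x$ on $K$. Let $A$ be any linear operator on $B$ with $\|A\|\le2$, and let $T:K\to B$ be monotone and hemicontinuous. Put
$$F(x)=A\sqrt x+T(x).$$
Then $F$ is hemicontinuous and $f$ is bounded on $K$.

By monotone convergence, $f'(x;y-x)=\int(1+\log x)(y-x)$. Here the integrand is $0$ where $x=y=0$ and $-\infty$ where $x=0<y$. For $\alpha,\beta\in[0,1]$, with the corresponding conventions,
$$(\log\alpha-\log\beta)(\alpha-\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2,\qquad|\alpha-\beta|\le2|\sqrt\alpha-\sqrt\beta|.$$
The first inequality is the Cauchy–Schwarz inequality for $\int_\beta^\alpha s^{-1/2}\,ds$. It follows that
$$\Delta(x,F(x);y-x)+\Delta(y,F(y);x-y)\le2\|\sqrt x-\sqrt y\|\,\|x-y\|-4\|\sqrt x-\sqrt y\|^2\le0.$$
So Corollary 3.9 applies.

Now let $T\equiv\mathbf 1$ and $A\mathbf 1=-2\cdot\mathbf 1$, where $\mathbf 1$ is the constant function. Then $F(0)=\mathbf 1$, $F(\mathbf 1)=-\mathbf 1$ and $f(0)=f(\mathbf 1)=0$. Hence $F$ is neither quasimonotone nor $f$-quasimonotone.

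Moreover, suppose that $x$ vanishes on a set of positive measure. Such points are dense in $K$. The function $y\mapsto f'(x;y-x)$ then equals $-\infty$ on a dense subset of $K$. Thus $\partial f(x)=\emptyset$, and the lower semicontinuous regularization of (1.2) is $-\infty$ on $K$. So [1] does not apply to $F+\partial f$ on $K$, and [5, Proposition 5.3] does not apply to (1.2).

Since $\langle\xi,d\rangle\le f'(x;d)$ for $\xi\in\partial f(x)$, $f'$-quasimonotonicity of $F$ implies quasimonotonicity of $F+\partial f$. The latter property cannot replace the former in our theorems, even if it is strengthened to monotonicity.

**Example 3.12.** Let $B=\ell^2$ and $K=\{x:|x_n|\le2^{-n}\text{ for all }n\ge1\}$, and let $f(x)=\sum|x_n|$ on $K$. Then $K$ is compact and $f|_K$ is continuous. Let $\xi\in\partial f(x)$. Varying one coordinate at a time shows that
$$x_n\ne0\ \Rightarrow\ |\xi_n|\ge1,\qquad|x_n|<2^{-n}\ \Rightarrow\ |\xi_n|\le1.\tag{3.9}$$
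In particular, $\partial f(x)\ne\emptyset$ only for finitely supported $x$.

For finitely supported $x$, put $(Ax)_n=4^nx_{n+1}-4^{n-1}x_{n-1}$, with $x_0=0$. Then $\langle Ax,x\rangle=0$. Using a Hamel basis, extend $A$ to a linear map of $\ell^2$ into itself, and set $F(x)=Ax-2e_1$. The map $F$ is affine, hence hemicontinuous, and $F+\partial f$ is monotone.

Suppose that $x$ solves (1.1). Then $-F(x)\in\partial f(x)$, so the numbers $s_n=4^n|x_n|$ vanish for large $n$. If $n\ge1$ and $s_{n+1},s_{n+2}\le4/3$, then (3.9) gives $|4^{n+1}x_{n+2}-4^nx_n|\le1$. Hence $s_n\le1+s_{n+2}/4\le4/3$. By backward induction, $s_n\le4/3$ for all $n$. Now (3.9) with $n=1$ gives $|4x_2-2|\le1$, whereas $4|x_2|\le1/3$. So (1.1) has no solution.

**Remark 3.13.** We finish with the other two hypotheses of Theorem 3.6.

(i) Condition (G) cannot be omitted. On $K=[0,1]$, take $f(0)=+\infty$, and $f(x)=1/x$, $F(x)=1+x^{-2}$ for $x>0$. Then $F$ is continuous on $D$ and $\Delta(x,F(x);y-x)=y-x$. All the other hypotheses hold, but there is no solution.

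(ii) The $f$-upper sign-continuity of [13] cannot replace $f'$-sign-continuity once the monotonicity assumption is weakened. On $K=[-1,1]$, take $f(x)=x^2$, $F(0)=1$ and $F(x)=x^3-2x$ for $x\neq0$. Then $F+f'$ is negative on $[-1,0)$ and positive on $[0,1]$. Hence $F$ is $f'$-quasimonotone and (1.1) has no solution. Yet $F$ is $f$-upper sign-continuous, because it is continuous away from $0$ and $F(s)s+f(s)<0$ for $0<|s|<1$.

(iii) The interval $J$ in Definition 2.2(ii) is needed only in Lemma 3.1. We do not know whether the weaker requirement $I(x,y)\ne\emptyset$ suffices for every $f$.
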